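# Geodesics Between Arbitrary Endpoints in the Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a balanced Deep Linear Network (DLN) of depth $N\ge2$ and width $d$ is a gradient flow for a Riemannian metric on matrices. Chen derived the geodesic equations of this metric and proposed a solution formula for rotationally related endpoints, leaving arbitrary endpoints and lower ranks open. We prove that, although the metric is incomplete, any two matrices in the same component of a fixed-rank manifold are joined by a minimizing geodesic in that manifold. We then determine exactly when the full-rank geodesics have a closed form. In width two we integrate the equations at every depth. In width $d\ge3$, neither the geodesics nor the distance can be built from algebraic functions, abelian integrals and arbitrary analytic functions of $\binom{d-1}{2}$ variables, even if implicit equations are allowed. For rotationally related endpoints a closed form exists exactly when $N=2$ or $d\le2$. The previously proposed curve is a geodesic exactly when the positive polar factors of its endpoints commute.

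# Chapter 1. Introduction

## 1.1 Background

Overparameterization changes how a model is trained even when it does not change which functions the model represents. For linear networks this change is described by a Riemannian metric [Arora et al., 2018, Bah et al., 2022, Menon, 2024]. We study the shortest paths of that metric.

### 1.1.1 The Deep Linear Network

Write $\mathbb M_d$ for the real $d\times d$ matrices, $\mathfrak M_r$ for those of rank $r$, $\mathbb P_d$ for the positive definite ones and $O_d$ for the orthogonal group. Throughout, $N\ge2$.

The DLN represents a matrix as $X=W_N\cdots W_1$. If the factors are balanced, meaning $W_{p+1}^TW_{p+1}=W_pW_p^T$, then their gradient flow induces a gradient flow of $X$ in the metric

$$g^N(Z,Z)=\operatorname{Tr}\big(Z^T\mathcal A_{N,X}^{-1}(Z)\big),\qquad \mathcal A_{N,X}(Z)=\sum_{p=1}^N(XX^T)^{\frac{N-p}N}Z\,(X^TX)^{\frac{p-1}N}. \tag{1.1}$$

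The closest earlier work is Chen [2025a,b], who writes the geodesic equations on $\mathfrak M_d$ in Hamiltonian form. Chen also considers *rotationally related* endpoints, whose left and right singular vectors differ by a common orthogonal matrix. Equivalently, $A=OP_0$ and $B=OP_1$ with $O\in O_d$ and $P_0,P_1\in\mathbb P_d$. In this notation, Theorem 3.4.2 of Chen [2025a] states that the geodesic is

$$\gamma(t)=O\big((1-t)P_0^{1/N}+tP_1^{1/N}\big)^N. \tag{1.2}$$

Section 4 of Chen [2025b] asks for a solution with arbitrary endpoints and for an extension to lower ranks. The analogous questions are settled in the Bures–Wasserstein geometry, which corresponds to $N=2$ and positive semidefinite matrices [Bhatia et al., 2019, Thanwerdas and Pennec, 2023].

Our results are as follows.

1. The boundary value problem has a length-minimizing solution for all endpoints in the same component of $\mathfrak M_r$, at every depth, width and rank (Theorem 3.2.2).
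2. Minimizers between rotationally related endpoints keep their orthogonal factor. Formula (1.2) needs a correction: it gives a geodesic if and only if $P_0P_1=P_1P_0$ (Theorem 3.3.1).
3. In width two, all full-rank geodesics are given by explicit quadratures (Theorem 3.3.3).
4. Closed forms exist for general full-rank endpoints if and only if $d\le2$, and for rotationally related endpoints if and only if $d\le2$ or $N=2$ (Theorem 4.3.1). Definition 4.1.1 specifies what counts as a closed form.

# Chapter 2. The Deep Linear Network

## 2.1 Preliminaries

We write $\|\cdot\|$ for the norm of $g^N$, $\operatorname{dist}$ for its distance, and $|\cdot|$ for the Frobenius norm. Let $X=U\Lambda^NV^T$ be a singular value decomposition (SVD), with $\Lambda=\operatorname{diag}(\lambda_k)$ and singular values $\sigma_k=\lambda_k^N$. The operator in (1.1) is diagonal in the basis $u_kv_l^T$ [Cohen et al., 2023], and

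$$\|Z\|^2=\sum_{k,l}\frac{(U^TZV)_{kl}^2}{\Phi_{kl}},\qquad \Phi_{kl}=\sum_{p=1}^N\lambda_k^{2(N-p)}\lambda_l^{2(p-1)}. \tag{2.1}$$

If $\lambda_k\ne\lambda_l$, then $\Phi_{kl}=(\sigma_k^2-\sigma_l^2)/(\lambda_k^2-\lambda_l^2)$. On $\mathfrak M_r$, tangent vectors have zero entries where $\lambda_k=\lambda_l=0$, and we omit those terms from all sums.

Fractional powers are analytic on positive semidefinite matrices of constant rank, so $g^N$ is real analytic on each $\mathfrak M_r$. Transposition and the maps $X\mapsto O_1XO_2$, with $O_i\in O_d$, are isometries.

**Lemma 2.1.1** (Speed in SVD Coordinates). Let $X=U\Lambda^NV^T$ be a path in $\mathfrak M_r$ with differentiable factors. Put $\xi=U^T\dot U$ and $\eta=V^T\dot V$. Then

$$\|\dot X\|^2=N|\dot\Lambda|^2+\frac12\sum_{k<l}\Big[\alpha_{kl}(\xi+\eta)_{kl}^2+\beta_{kl}(\xi-\eta)_{kl}^2\Big], \tag{2.2}$$

where $\alpha_{kl}=(\sigma_k-\sigma_l)^2/\Phi_{kl}$ and $\beta_{kl}=(\sigma_k+\sigma_l)^2/\Phi_{kl}$. Moreover,

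$$\|\dot X\|^2\le N|\dot\Lambda|^2+|\xi\Lambda|^2+|\eta\Lambda|^2. \tag{2.3}$$

*Proof.* The matrix $U^T\dot XV$ has diagonal entries $\dot\sigma_k$ and off-diagonal entries $\xi_{kl}\sigma_l-\sigma_k\eta_{kl}$. Substitution in (2.1) gives (2.2). By Cauchy–Schwarz and $N\ge2$,

$$(\sigma_k+\sigma_l)^2\le(\lambda_k^2+\lambda_l^2)(\lambda_k^{2N-2}+\lambda_l^{2N-2})\le(\lambda_k^2+\lambda_l^2)\Phi_{kl}.$$

Thus $\alpha_{kl}\le\beta_{kl}\le\lambda_k^2+\lambda_l^2$, which gives (2.3). □

## 2.2 Riemannian Geometry

Define the radius $\rho(X)=\sqrt N\,|\Lambda|$.

**Lemma 2.2.1** (Cone Structure). If $X=\rho^NC$ is a path in $\mathfrak M_r$ with $\rho(C)=1$, then $\|\dot X\|^2=\dot\rho^2+\rho^2\|\dot C\|^2$.

*Proof.* By (2.1), the map $X\mapsto s^NX$ multiplies lengths and radii by $s$. Also,

$$g^N(NX,Z)=\sum_{\lambda_k>0}\lambda_k^{2-N}(U^TZV)_{kk}=\tfrac12\,d(\rho^2)(Z).$$

Hence $NC$ is a unit normal to the level set $\{\rho=1\}$. Apply these facts to $\dot X=\rho^N\big((\dot\rho/\rho)NC+\dot C\big)$. □

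We use the standard description of geodesics in a Riemannian cone. The projection $C$ follows a geodesic of $\{\rho=1\}$, or is constant. If $s$ denotes arc length along this projection, then $\rho e^{is}$ moves affinely in $\mathbb C$. In particular, every geodesic satisfies

$$\frac{d^2}{dt^2}\rho(X)^2=2\|\dot X\|^2. \tag{2.4}$$

# Chapter 3. Geodesics

## 3.1 Background

A geodesic on $[0,1]$ is a critical point of the action $\int_0^1\|\dot X\|^2dt$. It is *minimizing* if its action equals the squared distance between its endpoints. The manifold $\mathfrak M_r$ is connected for $r<d$, while $\mathfrak M_d$ has one component for each sign of the determinant.

Matrices of lower rank lie at finite distance, so the Hopf–Rinow theorem does not apply. The difficulty is real: at depth one the metric is Euclidean, and no geodesic in $\mathfrak M_2$ joins $I$ to $-I$.

For the Bures–Wasserstein metric, Thanwerdas and Pennec [2023] prove that minimizers have constant rank in their interior. That space is an orbit space of a Euclidean space. Here we exclude loss of rank by constructing shortcuts.

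## 3.2 General Endpoints

Going from $Y_0$ to $Y_1$ through the zero matrix, and reaching it at time $1/2$, costs action at least $2(\rho(Y_0)^2+\rho(Y_1)^2)$. We first show that a fixed fraction of this cost can be saved. Put

$$\delta=\tfrac12\big(1+\cos(\sqrt3\pi/2)\big)>0.$$

**Lemma 3.2.1** (Shortcut Around the Origin). Let $Y_0,Y_1\in\mathbb M_n$ have the same positive rank. If they are invertible, assume $\det(Y_0Y_1)>0$. Put $\rho_i=\rho(Y_i)$. There is a Lipschitz path $Y$ of constant rank from $Y_0$ to $Y_1$ with

$$\rho(Y)\le\max(\rho_0,\rho_1),\qquad \int_0^1\|\dot Y\|^2dt\le2(1-\delta)(\rho_0^2+\rho_1^2).$$

*Proof.* For $n=1$, interpolate $\rho$ linearly. Let $n\ge2$, and write $Y_i=U_i\Lambda_i^NV_i^T$ with decreasing singular values. Put $R=U_0^TU_1$ and $S=V_0^TV_1$. We may assume $\det R=\det S$. This is the hypothesis in the invertible case, and otherwise we may negate the last column of $U_1$.

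Choose $D$ uniformly among the diagonal sign matrices with $\det D=\det R$. Since $n\ge2$, we have $\mathbb ED=0$. Write $RD=e^\xi$ and $SD=e^\eta$, where $\xi,\eta$ are skew-symmetric with operator norm at most $\pi$. The inequality $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[-\pi,\pi]$ gives

$$\xi^T\xi\preceq\tfrac{\pi^2}4\big(2I-RD-DR^T\big).$$

Therefore $\mathbb E\,\xi^T\xi\preceq\frac{\pi^2}2I$, and likewise for $\eta$.

Let $E(u)$, $0\le u\le1$, be the constant-speed great circle arc from $\Lambda_0/|\Lambda_0|$ to $\Lambda_1/|\Lambda_1|$. It consists of nonnegative diagonal matrices of constant rank, and its speed is at most $\pi/2$. The path

$$C(u)=U_0e^{u\xi}\big(E(u)/\sqrt N\big)^Ne^{-u\eta}V_0^T$$

joins $Y_0/\rho_0^N$ to $Y_1/\rho_1^N$ in $\{\rho=1\}$. By (2.3), its expected action is at most $\pi^2/4+\pi^2/N\le3\pi^2/4$. For some $D$ its length $\theta$ is therefore at most $\sqrt3\pi/2$.

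Parameterize this $C$ by arc length. Set $Y=\rho^NC(s)$, where $\rho e^{is}=(1-t)\rho_0+t\rho_1e^{i\theta}$. This segment avoids zero because $\theta<\pi$. By Lemma 2.2.1, the action of $Y$ is

$$\rho_0^2+\rho_1^2-2\rho_0\rho_1\cos\theta\le2(1-\delta)(\rho_0^2+\rho_1^2).\qquad\square$$

**Theorem 3.2.2** (Minimizing Geodesics for Arbitrary Endpoints). Let $1\le r\le d$. Any two matrices $A,B$ in the same component of $\mathfrak M_r$ are joined by a minimizing geodesic of $(\mathfrak M_r,g^N)$.

*Proof.* Let $L=\operatorname{dist}(A,B)$. Choose Lipschitz paths $X_j:[0,1]\to\mathfrak M_r$ from $A$ to $B$ with constant speeds $L_j\to L$. Their radii are uniformly bounded by Lemma 2.2.1. By (2.1), they are uniformly Lipschitz in the Frobenius norm. After passing to a subsequence, they converge uniformly to a path $X$ of rank at most $r$.

Suppose $X(t_0)$ has rank $q<r$, so that $0<t_0<1$. We will show that the rank is at most $q$ on a neighborhood of $t_0$.

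**Separating the small singular values.** Order singular values decreasingly. There is $c>0$ such that, for all small $h$ and large $j$, the matrices $X_j(t)$ on $\mathcal I=[t_0-h,t_0+h]$ satisfy

$$\lambda_k\ge c\quad(k\le q),\qquad N\sum_{l>q}\lambda_l^2\le c^2/4.$$

The projection $\Pi(t)$ onto the first $q$ left singular directions is Lipschitz, because of this spectral gap. Transport an adapted orthonormal frame by Kato's equation $\dot U=[\dot\Pi,\Pi]U$ [Kato, 1976], and do the same on the right. This gives

$$X_j=U\operatorname{diag}(T,Y)V^T\quad\text{on }\mathcal I,$$

where $T$ is $q\times q$, $Y$ has rank $r-q$, and the diagonal blocks of $\xi=U^T\dot U$ and $\eta=V^T\dot V$ vanish.

Let $Y'$ be any Lipschitz path of rank $r-q$ with $\rho(Y')\le c/2$. By (2.1), the squared speed of $U\operatorname{diag}(T,Y')V^T$ is almost everywhere

$$\|\dot T\|^2+\|\dot Y'\|^2+Q(t,Y'), \tag{3.1}$$

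where $Q$ comes from the off-diagonal blocks. To compute it at a given time, diagonalize $T$ and $Y'$ by constant block-diagonal changes of the two frames. With $x_{kl}=\lambda_l/\lambda_k\le1$,

$$Q=\sum_{k\le q<l}\lambda_k^2\,\frac{(1+x_{kl}^{2N})(\xi_{kl}^2+\eta_{kl}^2)-4x_{kl}^N\xi_{kl}\eta_{kl}}{1+x_{kl}^2+\dots+x_{kl}^{2N-2}}.$$

The quantity $Q_0(t)=\sum_{k\le q<l}\lambda_k^2(\xi_{kl}^2+\eta_{kl}^2)$ is unchanged by orthogonal changes of frame in the second block. It is therefore independent of $Y'$.

Since $N\ge2$, each fraction in $Q$ differs from $\xi_{kl}^2+\eta_{kl}^2$ by at most $(N+1)x_{kl}^2(\xi_{kl}^2+\eta_{kl}^2)$. Hence

$$|Q(t,Y')-Q_0(t)|\le2c^{-2}\rho(Y')^2Q_0(t).$$

Taking $Y'=Y$ gives $Q_0\le2Q(t,Y)\le2L_j^2$. So there is $K$, independent of $j$ and $h$, such that

$$|Q(t,Y')-Q_0(t)|\le K\rho(Y')^2. \tag{3.2}$$

When $q=0$, the block $T$ is absent and $Q=Q_0=0$.

**Inserting the shortcut.** Put $D_j=\int_{\mathcal I}\|\dot Y\|^2\le L_j^2$ and $\rho_\pm=\rho(Y(t_0\pm h))$. We have $\rho(Y(t_0))\to0$ as $j\to\infty$, and $|\frac d{dt}\rho(Y)|\le\|\dot Y\|$. Cauchy–Schwarz on the two halves of $\mathcal I$ gives, for fixed $h$,

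$$\rho_-^2+\rho_+^2\le hD_j+o(1),\qquad \sup_{\mathcal I}\rho(Y)^2\le hD_j+o(1).$$

The endpoints of $Y$ satisfy the hypotheses of Lemma 3.2.1, since $Y$ has constant rank. Let $Y'$ be the resulting shortcut, rescaled to $\mathcal I$. Then $\rho(Y')\le c/2$, and

$$\int_{\mathcal I}\|\dot Y'\|^2\le(1-\delta)D_j+o(1),\qquad\sup_{\mathcal I}\rho(Y')^2\le hD_j+o(1).$$

Replacing $Y$ by $Y'$ produces another path from $A$ to $B$ in $\mathfrak M_r$. Its action is at least $L^2$, so (3.1) and (3.2) give

$$L^2\le L_j^2-\delta D_j+4Kh^2D_j+o(1).$$

Fix $h$ with $4Kh^2<\delta$. Then $D_j\to0$, so $\rho(Y)\to0$ uniformly on $\mathcal I$. Thus $X$ has rank at most $q$ throughout $\mathcal I$.

**Conclusion.** The set of times at which $\operatorname{rank}X<r$ is therefore open. It is also closed and omits $0$, so it is empty. Hence $X$ lies in $\mathfrak M_r$, and passing to the limit gives $\operatorname{dist}(X(s),X(t))\le L|s-t|$. Such a path from $A$ to $B$ is a minimizing geodesic. □

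## 3.3 Special Cases

Geodesics in $\mathfrak M_d$ are analytic. They have an analytic SVD, with unordered singular values, by Rellich's theorem applied to $X^TX$ [Kato, 1976].

**Theorem 3.3.1** (Rotationally Related Endpoints). Let $A=OP_0$ and $B=OP_1$ with $O\in O_d$ and $P_0,P_1\in\mathbb P_d$.

1. Every minimizing geodesic from $A$ to $B$ in $\mathfrak M_d$ lies in $O\mathbb P_d$.
2. The curve (1.2) is a geodesic if and only if $P_0P_1=P_1P_0$.
3. For $N=2$, the unique minimizing geodesic is
$$X(t)=O\Big[(1-t)^2P_0+t^2P_1+t(1-t)\big((P_0P_1)^{1/2}+(P_1P_0)^{1/2}\big)\Big]. \tag{3.3}$$

*Proof.* We may take $O=I$.

(1) Let $X=U\Lambda^NV^T$ be minimizing. The paths $P=U\Lambda^NU^T$ and $P'=V\Lambda^NV^T$ also join $A$ to $B$. By (2.2),

$$\|\dot X\|^2-\tfrac12\big(\|\dot P\|^2+\|\dot P'\|^2\big)=\tfrac12\sum_{k<l}(\beta_{kl}-\alpha_{kl})(\xi-\eta)_{kl}^2.$$

The left side has nonpositive integral, and $\beta_{kl}>\alpha_{kl}$. So $\xi=\eta$, and $UV^T$ is constantly $I$.

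(2) Write $\gamma=S^N$ with $S$ affine in $t$. Then $\frac{d^2}{dt^2}\rho(\gamma)^2=2N|\dot S|^2$. In an eigenbasis of $S(t)$, Cauchy–Schwarz gives

$$\|\dot\gamma\|^2=\sum_{k,l}\frac{\big(\sum_p\lambda_k^{N-p}\lambda_l^{p-1}\big)^2}{\Phi_{kl}}\,\dot S_{kl}^2\le N|\dot S|^2.$$

Equality holds only if $\dot S_{kl}=0$ whenever $\lambda_k\ne\lambda_l$. A geodesic must give equality by (2.4), and then $0=[S,\dot S]=[P_0^{1/N},P_1^{1/N}]$.

Conversely, commuting endpoints may be taken diagonal. The diagonal matrices are the common fixed set of the isometries $X\mapsto DXD$, with $D$ a diagonal sign matrix, so they are totally geodesic. Their metric is $N|d\Lambda|^2$, in which $\gamma$ is a straight line.

(3) On $\mathbb P_d$, the metric $g^2$ is twice the Bures–Wasserstein metric. Its geodesics from $P_0$ are $(I+tH)P_0(I+tH)$, with $H$ symmetric and $I+tH$ positive definite [Bhatia et al., 2019; Chen, 2025a, Section 3.2]. The equation $(I+H)P_0(I+H)=P_1$ has a unique positive definite solution $I+H$, which gives (3.3). Now apply Theorem 3.2.2 and part (1). □

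**Remark 3.3.2.** The argument for (1.2) in Chen [2025a,b] treats a tangent vector with the same coefficient matrix in every layer as horizontal. The $(k,l)$ coefficient of a horizontal vector in layer $p$ is instead proportional to $\lambda_k^{N-p}\lambda_l^{p-1}$.

Even for commuting endpoints, (1.2) need not minimize. From $\operatorname{diag}(1,\epsilon^N)$ to $\operatorname{diag}(\epsilon^N,1)$ it has length $\sqrt{2N}(1-\epsilon)$. Conjugating through a quarter turn has length at most $\pi\sqrt{(1+\epsilon^2)/2}$ by (2.3). This is shorter for $N\ge3$ and small $\epsilon$.

We next solve the equations in width two. After applying an isometry, we may assume $\det X>0$. With $R_u$ denoting rotation by $u$, write

$$X=\frac{\rho^N}{\big(N(1+x^2)\big)^{N/2}}\;R_{(\theta_++\theta_-)/2}\begin{pmatrix}1&0\\0&x^N\end{pmatrix}R_{(\theta_+-\theta_-)/2}^T, \tag{3.4}$$

where $x>0$. Define

$$w_\pm(x)=2N\,\frac{1+x^2}{1-x^2}\left(\frac{1+x^N}{1-x^N}\right)^{\pm1}.$$

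**Theorem 3.3.3** (All Geodesics in Width Two). Every geodesic from $A$ to $B$ in $\mathfrak M_2$ with positive determinant has the form (3.4), determined as follows by its initial point and constants $c_\pm\in\mathbb R$, $\Theta\in[0,\pi)$. The radius and an auxiliary parameter $s$ satisfy

$$\rho e^{is}=(1-t)\rho(A)+t\rho(B)e^{i\Theta}. \tag{3.5}$$

If $x$ is not constant, then with $y^2=1-c_+^2w_+(x)-c_-^2w_-(x)$,

$$s=\int_{x(0)}^{x}\frac{dx}{(1+x^2)\,y},\qquad\theta_\pm=\theta_\pm(0)+\int_{x(0)}^x\frac{c_\pm w_\pm(x)\,dx}{(1+x^2)\,y}. \tag{3.6}$$

The integrals follow the motion, and $y$ has the sign of $dx/ds$. If $x$ is constant, then $\theta_\pm=\theta_\pm(0)+c_\pm w_\pm s$. A geodesic that meets $x=1$ has $c_+=0$, and the terms containing $c_+$ are then omitted.

*Proof.* In the coordinates (3.4), formula (2.2) becomes

$$g^N=d\rho^2+\rho^2\left[\frac{dx^2}{(1+x^2)^2}+\frac{d\theta_+^2}{w_+}+\frac{d\theta_-^2}{w_-}\right]. \tag{3.7}$$

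Section 2.2 gives (3.5) and reduces the problem to a unit-speed geodesic of the bracketed metric. Translations of $\theta_\pm$ are isometries, so the momenta $c_\pm=w_\pm^{-1}\,d\theta_\pm/ds$ are constant. The unit-speed condition then reads $dx/ds=(1+x^2)y$, and separation of variables gives (3.6).

At $x=1$ we have $w_-=N^2$ and $1/w_+=0$, so $c_+=0$. If $x\equiv1$, the angle $\theta_+$ does not affect $X$ and may be taken constant. □

**Corollary 3.3.3.1** (Width Two and Depth Two). Identify $\mathbb R^2$ with $\mathbb C$ and write $Xv=z_Xv+z'_X\bar v$. For $\det X>0$, let $n_X=(z_X',\sqrt{\det X})/|z_X|\in S^2$. If $N=2$, then for all $A,B$ of positive determinant,

$$\operatorname{dist}(A,B)^2=4\Big(|z_A|+|z_B|-2\sqrt{|z_Az_B|}\cos\Theta\Big),\qquad\Theta=\tfrac12\sqrt{\angle(n_A,n_B)^2+\angle(z_A,z_B)^2}.$$

Along a minimizing geodesic, $\rho=2|z_X|^{1/2}$ obeys (3.5), while $n_X$ and $z_X/|z_X|$ traverse shortest arcs at constant speed in $s$.

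*Proof.* Put $x=\tan\phi$. Then $z_X=\frac14\rho^2e^{i\theta_-}$ and $n_X=(e^{i\theta_+}\cos2\phi,\sin2\phi)$. The bracket in (3.7) equals $\frac14(|dn_X|^2+d\theta_-^2)$. Thus $\{\rho=1\}$ is the product of an open hemisphere and a circle, each of radius $1/2$. □

# Chapter 4. Closed Forms

## 4.1 Background

We now show that the solvable cases in Section 3.3 cannot be extended to other widths or depths. To make this meaningful, we use a broad notion of closed form.

**Definition 4.1.1** (Explicit Functions). For an integer $\nu\ge0$, the *$\nu$-explicit* germs form the smallest class of analytic germs that contains

- all algebraic functions, in any number of variables;
- all abelian integrals $(x,x',c)\mapsto\int_{x'}^xR(u,c)\,du$, where $R$ is algebraic in $u$ and in any number of parameters $c$, and $x,x'$ lie in a disc on which $R(\cdot,c)$ is analytic;
- all analytic functions of at most $\nu$ variables;

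and is closed under forming tuples, composition, partial differentiation, analytic continuation, and solving equations by the implicit function theorem.

Elementary and elliptic functions are $0$-explicit. So are the SVD and matrix powers, exponentials and logarithms at matrices with simple spectrum. Taking $\nu=1$ also admits every analytic special function of one variable.

We detect non-explicit functions by counting independent derivatives, an idea that goes back to Ostrowski [1920]. Let $\tau_f(j)$ be the transcendence degree over $\mathbb C$ of the algebra generated by the components of $f$ and their partial derivatives of order at most $j$.

**Lemma 4.1.2** (Growth of Derivatives). If $f$ is $\nu$-explicit, then $\tau_f(j)=O(j^\nu)$.

*Proof.* Analytic continuation preserves $\tau$, and $\tau_{\partial f}(j)\le\tau_f(j+1)$. For tuples and compositions, $\tau$ is subadditive. This follows from the chain rule and the fact that a ring homomorphism cannot increase transcendence degree. If $F(x,f(x))=0$ defines $f$ implicitly, its derivatives of orders $1,\dots,j$ are rational in those of $F$ evaluated on the graph. So $\tau_f(j)\le\tau_F(j)+O(1)$.

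Algebraic functions have bounded $\tau$. A function of $\nu$ variables has only $O(j^\nu)$ derivatives of order at most $j$.

For an abelian integral, let $\Delta(u,c)$ be the product of the leading coefficient and the discriminant of an irreducible polynomial equation for $R$. The ring $\mathcal O=\mathbb C(c)[u,R,1/\Delta]$ is stable under all partial derivatives. The quotient $\mathcal O/\partial_u\mathcal O$ is the first de Rham cohomology of a smooth affine curve over $\mathbb C(c)$, and is finite dimensional [Grothendieck, 1966]. Continue to a point with $x=x'$ and $\Delta\ne0$. There, every derivative of the integral lies in the field generated by $x,x',c,R(x,c),R(x',c)$ and the integrals of finitely many representatives of this quotient. Hence $\tau$ is bounded. □

Let $\mathfrak X$ be a component of $\mathfrak M_d$, or $\mathbb P_d$. Each is open in a vector space. By Theorems 3.2.2 and 3.3.1, any two points of $\mathfrak X$ are joined within $\mathfrak X$ by a minimizing geodesic of $\mathfrak M_d$. Write $\operatorname{Exp}(A,Z)$ for the exponential map of $\mathfrak X$.

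**Lemma 4.1.3** (Equivalent Formulations). If one of the following has a $\nu$-explicit germ, then all are $\nu$-explicit wherever they are analytic:

1. the map $\operatorname{Exp}$;
2. an analytic family $X(t;A,B)$ of geodesics from $A$ to $B$, with $(A,B)$ in an open subset of $\mathfrak X^2$;
3. the function $\operatorname{dist}(A,B)^2$.

*Proof.* The map $\operatorname{Exp}$ is analytic on a connected domain, so one of its germs is $\nu$-explicit exactly when all are.

Given a family as in (2), put $Z(A,B)=\partial_tX(0;A,B)$. Since $\operatorname{Exp}(A,Z(A,B))=B$, the maps $(A,B)\mapsto(A,Z)$ and $(A,Z)\mapsto(A,\operatorname{Exp}(A,Z))$ are local inverses. Together with $X=\operatorname{Exp}(A,tZ)$, this proves the equivalence of (1) and (2).

Where $\operatorname{dist}^2$ is analytic, the first variation formula shows that a minimizing geodesic has initial velocity $Z=-\frac12\operatorname{grad}_A\operatorname{dist}^2$. This gives a family as in (2), with $\operatorname{dist}^2=\|Z\|^2$. The metric is algebraic, so (3) is equivalent as well. □

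In this situation we say that *the geodesics of $\mathfrak X$ are $\nu$-explicit*.

## 4.2 Monodromy

The use of monodromy of a variational equation to obstruct integrability is due to Ziglin [1982], and was developed by Morales-Ruiz and Ramis [2001]. The connection between varying monodromy and differential transcendence in parameters comes from parameterized differential Galois theory [Cassidy and Singer, 2007]. We prove the quantitative statement that we need.

**Lemma 4.2.1** (Lower Bound from Monodromy). Let $Y(z,p)$ solve $\partial_zY=\mathsf B(z,p)Y$ with $Y(z_0,p)=I_n$, for $p$ near $p_0\in\mathbb C^s$. Suppose that $\mathsf B$ is holomorphic along finitely many loops based at $z_0$. Suppose their monodromy matrices are $I+T_k(p)$, with $T_k^2=0$ and $\operatorname{rank}T_k\le1$. Put $\kappa_{kl}=\operatorname{Tr}(T_kT_l)$.

If $\kappa_{1k}(p_0)\ne0$ for all $k\ne1$, and some $s$ of the functions $\kappa_{kl}$ are local coordinates at $p_0$, then

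$$\tau_Y(j)\ge\binom{j+s}s.$$

*Proof.* Let $\mathcal J$ be the algebra of $j$-jets of holomorphic functions at $p_0$. Its dimension is $\binom{j+s}s$. The polynomial relations over $\mathbb C$ among the $p$-derivatives of $Y$ of order at most $j$ define a variety $\mathcal V\subset\mathcal J^{n\times n}$ of dimension at most $\tau_Y(j)$.

These relations persist under continuation in $z$. Continuing along a product of loops and evaluating at $(z_0,p_0)$ shows that $\mathcal V$ contains the jet of every element of the generated monodromy group. It therefore contains the Zariski closure of this group of jets, which is an algebraic subgroup of $GL_n(\mathcal J)$. Let $\mathfrak g$ be its Lie algebra over $\mathbb C$.

Since $(I+T_k)^a=I+aT_k$ for every integer $a$, we have $T_k\in\mathfrak g$. The $2\times2$ minors of $T_k$ vanish, so $T_kGT_k=\operatorname{Tr}(T_kG)T_k$ for every matrix $G$ over $\mathcal J$. Consequently,

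$$[T_k,[G,\psi T_k]]=2\psi\operatorname{Tr}(T_kG)\,T_k\qquad(\psi\in\mathcal J). \tag{4.1}$$

In particular, $\kappa_{kl}T_k\in\mathfrak g$.

Consider the vector space $\{\psi\in\mathcal J:\psi T_1\in\mathfrak g\}$, which contains $1$. By (4.1), with $G=T_k$ and $G=\kappa_{kl}T_k$, it is stable under multiplication by $\kappa_{1k}$ and $\kappa_{1k}\kappa_{kl}$. For $k\ne1$, the jet $\kappa_{1k}$ is a unit of a finite-dimensional algebra, so its inverse is a polynomial in it. The space is thus stable under multiplication by every $\kappa_{kl}$. These generate $\mathcal J$, so $\mathcal JT_1\subset\mathfrak g$.

Finally, $T_1(p_0)\ne0$, so $\dim\mathcal V\ge\dim\mathfrak g\ge\dim\mathcal J$. □

## 4.3 Classification

**Theorem 4.3.1** (Classification of Closed Forms). Let $N\ge2$.

1. The geodesics of either component of $\mathfrak M_d$ are $0$-explicit if $d\le2$. If $d\ge3$, they are not even $\binom{d-1}2$-explicit.
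2. The geodesics of $\mathbb P_d$, and hence those between rotationally related endpoints, are $0$-explicit if $d\le2$ or $N=2$. Otherwise they are not even $\binom{d-1}2$-explicit.

*Proof.* **The solvable cases.** Width one is immediate. For $\mathbb P_d$ with $N=2$, formula (3.3) is algebraic.

In width two, choose initial data with $x\ne1$ and $\dot x\ne0$. Nearby, $x(0)$, $c_\pm$ and $e^{i\theta_\pm(0)}$ are algebraic in the initial data, and $\rho(t)$ and $s(t)$ are elementary in the initial data and $t$. Inverting the first integral in (3.6) gives $x(t)$, and the other integrals give $\theta_\pm(t)$. Thus $\operatorname{Exp}$ is $0$-explicit. Restriction gives the result for $\mathbb P_2$.

For the remaining cases, we extract a linear differential equation from $\operatorname{Exp}$ and apply Lemma 4.2.1. Let $d\ge3$ and $n=d-1$. Set

$$(\varepsilon,\zeta)=(-1,e^{i\pi/N})\ \text{ in part (1)},\qquad(\varepsilon,\zeta)=(1,e^{2\pi i/N})\ \text{ in part (2)}.$$

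In both cases $\zeta^N=\varepsilon$ and $\operatorname{Im}\zeta>0$. This is where part (2) uses $N\ge3$.

**Geodesics of symmetric matrices.** The invertible symmetric matrices are totally geodesic, being the fixed set of transposition. Consider

$$X=U\operatorname{diag}(\mu_1,\dots,\mu_d)U^T,\qquad\mu_k=\lambda_k^N\ (k\le n),\quad\mu_d=\varepsilon\lambda_d^N,$$

with distinct $\lambda_k>0$. In part (1) these matrices have negative determinant. This suffices, since the two components are related by a linear isometry.

With $\xi=U^T\dot U$, formula (2.1) gives the Lagrangian

$$\frac{\|\dot X\|^2}{2N}=\frac12\sum_k\dot\lambda_k^2+\frac12\sum_{k<l}\frac{\xi_{kl}^2}{h_{kl}},\qquad h_{kl}=\frac N2\,\frac{\mu_k+\mu_l}{(\mu_k-\mu_l)(\lambda_k^2-\lambda_l^2)}.$$

Let $M$ be the skew-symmetric matrix with entries $\xi_{kl}/h_{kl}$. The Euler–Lagrange equation for $\lambda$ and conservation of the angular momentum $UMU^T$ read

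$$\ddot\lambda=-\frac12\sum_{k<l}M_{kl}^2\nabla h_{kl},\qquad\dot M_{kl}=\sum_{i\ne k,l}M_{ki}M_{il}(h_{il}-h_{ki}). \tag{4.2}$$

The column $v=(M_{kd})_{k\le n}$ therefore satisfies

$$\dot v=\mathsf Bv,\qquad\mathsf B_{kl}=M_{kl}(h_{ld}-h_{kl})\ \ (k\ne l),\qquad\mathsf B_{kk}=0. \tag{4.3}$$

Along a solution with $v=0$, we have $\ddot\lambda_d=0$. Along such a solution, the matrix $Y=\partial v(t)/\partial v(0)$ solves $\dot Y=\mathsf BY$ with $Y(0)=I$.

The change of variables between $(X,\dot X)$ and $(U,\lambda,\dot\lambda,M)$ is locally algebraic in both directions. So if the geodesics are $\nu$-explicit, then $Y$ is a $\nu$-explicit function of time and the initial data.

**A family of solutions.** Put $b_1=1$, $b_2=b\in(1,2)$, and $b_l=l$ for $3\le l\le n$. Let $C$ be the skew-symmetric $n\times n$ matrix with $C_{kl}=\sqrt{y_{kl}b_kb_l}$ for $k<l$. Here $y_{12}=1$, and the other $y_{kl}$ are parameters near $1$. Take $U(0)=I$, $v=0$, and

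$$\lambda_k(0)=b_k,\quad\dot\lambda_k(0)=0,\quad M_{kl}(0)=mC_{kl}\quad(k,l\le n),\qquad\lambda_d=z:=\tfrac12+t.$$

The parameter $p=(m,b,y)$ has $s=\binom n2+1$ components. We let it vary in a small complex neighborhood of a point with $m=0$, and use $z$ as the independent variable.

When $v=0$, the variables with indices at most $n$ solve an autonomous system that does not involve $\lambda_d$. At $m=0$ they are at an equilibrium. Hence, on any fixed disc in $z$, they are holomorphic in $(z,p)$ for small $m$. By (4.2),

$$\lambda_k=b_k+O(m^2),\qquad M_{kl}=mC_{kl}+m^2(z-\tfrac12)C'_{kl}+O(m^3),$$

where $C'$ is skew-symmetric and independent of $z$ and $m$.

Let $h^0_{kl}$ be the initial value of $h_{kl}$, and define

$$h(a,z)=\frac N2\,\frac{a^N+\varepsilon z^N}{(a^N-\varepsilon z^N)(a^2-z^2)},$$

so that $h_{ld}=h(\lambda_l,z)$. Away from the zeros of the denominators, $\mathsf B=m\mathsf B_1+m^2\mathsf B_2+O(m^3)$. The off-diagonal entries are

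$$(\mathsf B_1)_{kl}=C_{kl}\big(h(b_l,z)-h_{kl}^0\big),\qquad(\mathsf B_2)_{kl}=(z-\tfrac12)C'_{kl}\big(h(b_l,z)-h_{kl}^0\big). \tag{4.4}$$

**The monodromy matrices.** The denominator of $h(a,\cdot)$ vanishes only on $|z|=|a|$. Because $\zeta$ is not real, its zeros at $a\zeta$ and $a\bar\zeta$ are simple. Direct computation gives

$$2\pi i\operatorname*{Res}_{z=a\zeta}h(a,z)=\frac\varphi a,\qquad2\pi i\operatorname*{Res}_{z=a\bar\zeta}h(a,z)=-\frac\varphi a,\qquad\varphi=\frac\pi{\operatorname{Im}\zeta}.$$

For $1\le l\le n$, let loop $l$ start at $1/2$, approach $b_l\zeta$, go counterclockwise around a small circle, and retrace its approach. Let loop $*$ do the same at $\bar\zeta$. All loops avoid the zeros of the denominators. Loops $1$ and $*$ use straight approaches and stay in $|z|<|b|$.

For small $m$, the function $\lambda_l(z)^N-\varepsilon z^N$ has exactly one zero inside circle $l$, and this zero is simple. No other denominator vanishes there. By (4.3), $\mathsf B$ has at most a simple pole inside the circle, with residue $R$ supported in column $l$ and off the diagonal. Thus $R^2=0$ and $\operatorname{rank}R\le1$.

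No two eigenvalues of $R$ differ by a nonzero integer, so the monodromy is conjugate to $e^{2\pi iR}=I+2\pi iR$ [Coddington and Levinson, 1955, Chapter 4]. The same reasoning applies to loop $*$. All these monodromies therefore have the form $I+T_k$ required in Lemma 4.2.1.

By (4.4), $T_l=m\varphi b_l^{-1}Ce_le_l^T+O(m^2)$ for $l\le n$. Hence

$$\kappa_{kl}=-m^2\varphi^2y_{kl}+O(m^3)\qquad(1\le k<l\le n). \tag{4.5}$$

**The trace $\kappa_{1*}$.** In the disc $|z|<|b|$, write $\mathsf B_1=fK+H$, where $f=h(1,\cdot)$, $K=Ce_1e_1^T$, and $H$ is holomorphic. The matrix $K$ has rank one and $K^2=0$. Put $G(z)=\int_{1/2}^zH$.

On loop $1$ or loop $*$, the coefficient of $m^2$ in the monodromy is

$$\oint\mathsf B_2+\oint\mathsf B_1(z)\Big(\int_{1/2}^z\mathsf B_1\Big)dz=\oint\mathsf B_2+\oint f\,[K,G].$$

Here we used $K^2=0$, $\oint HG=0$, and an integration by parts whose boundary term vanishes because $G(1/2)=0$.

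The first-order terms of $T_1$ and $T_*$ cancel, since the residues of $f$ are opposite. Therefore

$$T_1+T_*=m^2\big(\varphi[K,\Gamma]+K'\big)+O(m^3),\qquad\Gamma=\int_{\bar\zeta}^\zeta H\,dz,$$

where $K'$ is the contribution of $\mathsf B_2$. By (4.4), $K'$ is supported in the first column and off the diagonal. So $KK'=K'K=(K')^2=0$. Using $T_1^2=T_*^2=0$, we obtain

$$\kappa_{1*}=\tfrac12\operatorname{Tr}\big((T_1+T_*)^2\big)=m^4\varphi^2\big(\operatorname{Tr}K\Gamma\big)^2+O(m^5). \tag{4.6}$$

Again by (4.4), $\operatorname{Tr}K\Gamma=\sum_l\Gamma_{1l}C_{l1}=-\sum_{l=2}^ny_{1l}J(b_l)$, where

$$J(a)=a\int_{\bar\zeta}^{\zeta}h(a,z)\,dz-\frac{Na(\zeta-\bar\zeta)(a^N+1)}{2(a^N-1)(a^2-1)}.$$

The integral is along the chord, and $J$ is analytic for $a>1$. On the chord, $|a^2-z^2|$ stays bounded below as $a\downarrow1$, and $|a^N-\varepsilon z^N|\ge a-1$. The first term of $J$ is thus $O((a-1)^{-1})$. The second is asymptotic to a nonzero multiple of $(a-1)^{-2}$. So $J$ is not constant.

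**Independence of the traces.** Center the parameter neighborhood at $m=0$, $y_{kl}=1$, and a value $b\in(1,2)$ with $J'(b)\ne0$ and $\sum_{l=2}^nJ(b_l)\ne0$.

By (4.5), $\kappa_{12}=m^2u(p)$ with $u$ holomorphic and nonzero. By (4.5) and (4.6), the ratios $\kappa_{kl}/\kappa_{12}$, for $(k,l)\ne(1,2)$, and $\kappa_{1*}/\kappa_{12}^2$ extend holomorphically across $m=0$. Their values there are

$$y_{kl}\qquad\text{and}\qquad\varphi^{-2}\Big(\sum_{l=2}^ny_{1l}J(b_l)\Big)^2.$$

The last expression has nonzero derivative in $b$. These ratios and $m\sqrt u$ are therefore local coordinates.

At a nearby point $p_0$ with $m\ne0$, it follows that the $s$ functions $\kappa_{kl}$ ($k<l\le n$) and $\kappa_{1*}$ are nonzero and form local coordinates. Lemma 4.2.1 gives $\tau_Y(j)\ge\binom{j+s}s$. By Lemma 4.1.2, $Y$ is not $(s-1)$-explicit. Since $s-1=\binom{d-1}2$, the theorem follows. □

**Remark 4.3.2.** The number of variables in part (2) is optimal to leading order in $d$. After diagonalizing $A$, which is an algebraic operation, $\operatorname{Exp}(A,Z)$ on $\mathbb P_d$ is an analytic function of $d(d+3)/2$ variables. So for $N,d\ge3$, the least $\nu$ for which these geodesics are $\nu$-explicit satisfies

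$$\binom{d-1}2<\nu\le\frac{d(d+3)}2.$$

In particular, adjoining finitely many analytic special functions, of any number of arguments, cannot produce formulas for all widths.

# Chapter 5. Conclusion and Discussion

The geodesic boundary value problem in the DLN has a minimizing solution whenever its endpoints can be connected within their fixed-rank manifold. This holds because, at depth two or more, rotating the small singular directions costs less than passing through lower rank.

In full rank, the solutions have a closed form in width at most two, and for rotationally related endpoints at depth two. For general or rotationally related endpoints at any other width and depth, Theorem 4.3.1 and Lemma 4.1.3 exclude one on every open set of such endpoints. Thinner families, such as diagonal endpoints, can still be solved.

## 5.1 Open Problems

**Uniqueness.** Minimizers need not be unique: by Corollary 3.3.3.1, two of them join $I$ to $-I$ when $N=d=2$. We have not determined the cut locus in general.

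**Closed Forms in Low Rank.** Theorem 3.2.2 covers every rank, but the classification in Chapter 4 treats only full rank.

# Bibliography

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 244–253, 2018.

B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 11:307–353, 2022.

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191, 2019.

P. J. Cassidy and M. F. Singer. Galois theory of parameterized differential equations and linear differential algebraic groups. In *Differential Equations and Quantum Groups*. EMS, 2007.

A. Chen. *Geodesics and Low Rank Behavior in the Deep Linear Network*. Undergraduate thesis, Brown University, 2025a.

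A. Chen. Geodesics in the deep linear network. arXiv:2510.07324, 2025b.

E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

N. Cohen, G. Menon, and Z. Veraszto. Deep linear networks for matrix completion—an infinite depth limit. *SIAM Journal on Applied Dynamical Systems*, 22:3208–3232, 2023.

A. Grothendieck. On the de Rham cohomology of algebraic varieties. *Publications Mathématiques de l'IHÉS*, 29:95–103, 1966.

T. Kato. *Perturbation Theory for Linear Operators*, second edition. Springer, 1976.

G. Menon. The geometry of the deep linear network. arXiv:2411.09004, 2024.

J. J. Morales-Ruiz and J.-P. Ramis. Galoisian obstructions to integrability of Hamiltonian systems. *Methods and Applications of Analysis*, 8, 2001.

A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8:241–298, 1920.

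Y. Thanwerdas and X. Pennec. Bures–Wasserstein minimizing geodesics between covariance matrices of different ranks. *SIAM Journal on Matrix Analysis and Applications*, 44, 2023. arXiv:2204.09928.

S. L. Ziglin. Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics. I. *Functional Analysis and Its Applications*, 16:181–189, 1982.
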